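# Equilibrium Programming: An Optimal Proximal Method under the Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** — An equilibrium problem with convex functional constraints and Lipschitz data is considered. Antipin's prediction method for this problem relies on skew symmetry and on the existence of Lagrange multipliers. We construct a multistep version, still based on the ordinary Lagrange function, that works under the Minty condition on the admissible set. If this set is bounded and all solutions satisfy the condition, the iterates approach the solution set without any regularity of the constraints. Under a summability condition, which can be met on the whole of Antipin's class, they converge to a single solution. For problems on compact sets, we prove matching dimension-free upper and lower bounds on the number of requests to the Lagrange function that a deterministic method needs for accuracy $\varepsilon$. The bounds hold for every concave modulus describing the violation of the Minty condition outside the admissible set. For the modulus $t^\gamma$, their order is $\varepsilon^{-1-2/\gamma}$. The method attains them without knowing the modulus.

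## 1. FORMULATION OF THE PROBLEM

We seek a point $v^*$ such that

$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid g(w)\le 0,\ w\in\Omega\}. \tag{1.1}$$

The following assumptions hold throughout. The set $\Omega\subseteq\mathbb R^d$ is closed and convex. The function $\Phi$ is continuous on $\Omega\times\Omega$ and convex in its second argument. The components of $g:\Omega\to\mathbb R^m$ are convex. The solution set $\Omega^*$ is nonempty. Finally, there are positive constants $|\Phi|$ and $|g|$ such that, for all arguments in $\Omega$,

$$|\Phi(v,w)-\Phi(v,w')-\Phi(v',w)+\Phi(v',w')|\le|\Phi|\,|v-v'|\,|w-w'|, \tag{1.2}$$

$$|g(w)-g(w')|\le |g|\,|w-w'|. \tag{1.3}$$

Norms are Euclidean, and no differentiability is assumed. We denote the admissible set by $D=\{w\in\Omega\mid g(w)\le0\}$ and the projection onto the nonnegative orthant by $\pi_+$. We put $g^+=\pi_+g$ and $L(v,w,p)=\Phi(v,w)+\langle p,g(w)\rangle$.

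The basic operation of the methods considered here is the calculation of

$$z(x,v,p)=\operatorname{argmin}\Big\{\tfrac12|w-x|^2+\alpha L(v,w,p)\ \Big|\ w\in\Omega\Big\},\qquad p\ge0. \tag{1.4}$$

For block-separable data, this problem splits into independent blocks even when the constraints couple them. Antipin [1] proposed the following process of extragradient type [2]:

$$\begin{aligned}\bar p^n&=\pi_+(p^n+\alpha g(v^n)),&\bar u^n&=z(v^n,v^n,\bar p^n),\\ v^{n+1}&=z(v^n,\bar u^n,\bar p^n),&p^{n+1}&=\pi_+(p^n+\alpha g(\bar u^n)).\end{aligned} \tag{1.5}$$

Theorem 3 of [1] asserts its convergence for $0<\alpha<(2|\Phi|^2+2|g|^2)^{-1/2}$. The proof uses two properties of the solutions. The first is skew symmetry on all of $\Omega$:

$$\Phi(w,w)-\Phi(w,v^*)-\Phi(v^*,w)+\Phi(v^*,v^*)\ge0\qquad\forall w\in\Omega. \tag{1.6}$$

The second, obtained from regularity of the constraints, is the existence of $p^*\ge0$ with

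$$\Phi(v^*,v^*)\le\Phi(v^*,w)+\langle p^*,g(w)\rangle\qquad\forall w\in\Omega. \tag{1.7}$$

The paper [1] ends with a heuristic argument that (1.6) may be replaced by the much weaker inequality

$$\Phi(w,v^*)\le\Phi(w,w)\qquad\forall w\in D, \tag{1.8}$$

now usually called the Minty condition. It holds, for example, at all solutions of a problem that is pseudomonotone on $D$. The difficulty is that (1.8) says nothing about inadmissible points, and (1.4) generally produces such points.

This difficulty is absent when the auxiliary problems are solved over $D$ itself [3, 4], but decomposition is then lost. Among the Lagrangian methods known to us, the closest is that of Zhao, Zhu, and Zhang [5] for mixed variational inequalities. It assumes a constraint qualification and a Minty condition for the *primal-dual* system, which in our notation gives $\Phi(w,v^*)-\Phi(w,w)\le\langle p^*,g(w)\rangle$ on $\Omega$. The primal methods of [6, 7] concern monotone operators. Augmented Lagrangian methods have been studied without constraint qualifications in [8], where each step is itself a variational problem, and in [9], for convex minimization.

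We show that process (1.5) can diverge under (1.8) (Section 3), but that a multistep prediction of the multipliers repairs it. Theorem 1 establishes convergence of the new process on a class that strictly contains Antipin's, with neither (1.6) nor (1.7) required. Theorems 2 and 3 determine the cost of this generality for compact $\Omega$, uniformly in the dimensions, among deterministic methods that learn the data through $L(v,\cdot,p)$ and $g(w)$. In particular, even for uniformly regular constraints, passing from (1.6) to (1.8) raises the optimal cost of accuracy $\varepsilon$ from order $\varepsilon^{-2}$ to order $\varepsilon^{-3}$.

## 2. THE MODULUS OF THE MINTY CONDITION

We first measure how fast (1.8) deteriorates outside $D$.

**Definition 1.** *A modulus is a continuous, concave, strictly increasing, unbounded function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A solution $v^*$ has modulus $\omega$ if*

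$$\Phi(w,v^*)-\Phi(w,w)\le\omega(|g^+(w)|)\qquad\forall w\in\Omega. \tag{2.1}$$

Clearly, (2.1) implies (1.8). By concavity, $\omega(\lambda t)\le\lambda\omega(t)$ and $\omega^{-1}(\lambda t)\ge\lambda\omega^{-1}(t)$ for $\lambda\ge1$.

**Property 1.** *A solution satisfying (1.6) and (1.7) has a linear modulus.*

Indeed, the left-hand side of (2.1) is at most $\Phi(v^*,v^*)-\Phi(v^*,w)\le|p^*|\,|g^+(w)|$. The condition of [5] also gives a linear modulus.

**Property 2.** *Let $\Omega$ have diameter at most $R$, let all functions $\Phi(v,\cdot)$ be $M$-Lipschitz on $\Omega$, and let*

$$\operatorname{dist}(w,D)\le\kappa|g^+(w)|^\gamma\qquad\forall w\in\Omega, \tag{2.2}$$

*where $R,M,\kappa>0$ and $0<\gamma\le1$. Then any solution satisfying (1.8) has modulus $(M+|\Phi|R)\kappa t^\gamma$.*

To see this, let $w'$ be the projection of $w$ onto $D$. By (1.2),

$$\begin{aligned}\Phi(w,v^*)-\Phi(w,w)&\le\Phi(w,v^*)-\Phi(w,w')+M|w-w'|\\&\le\Phi(w',v^*)-\Phi(w',w')+(M+|\Phi|R)|w-w'|.\end{aligned}$$

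It remains to use (1.8) and (2.2).

The next property requires no regularity of the constraints.

**Property 3.** *Let $D$ be bounded. For every $\eta>0$, there is $\lambda>0$ such that all solutions satisfying (1.8) obey*

$$\Phi(w,v^*)-\Phi(w,w)\le\eta+\lambda|g^+(w)|^2\qquad\forall w\in\Omega. \tag{2.3}$$

*If $\Omega$ is compact, these solutions have a common modulus.*

**Proof.** By (1.8) and uniform continuity, there is $r>0$, independent of $v^*$, such that the left-hand side is at most $\eta$ when $\operatorname{dist}(w,D)\le r$.

On the compact set $\{w\in\Omega\mid\operatorname{dist}(w,D)=r\}$, the function $|g^+|$ is bounded below by a positive number. This function is convex and vanishes on $D$. Considering the segment from $w$ to its projection onto $D$, we obtain $c_r>0$ with

$$|g^+(w)|\ge c_r\operatorname{dist}(w,D)\qquad\text{if }\operatorname{dist}(w,D)\ge r. \tag{2.4}$$

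Fix $\bar v\in D$. Since the convex function $\Phi(\bar v,\cdot)$ has an affine minorant,

$$\Phi(w,v^*)-\Phi(w,w)\le\Phi(\bar v,v^*)-\Phi(\bar v,w)+|\Phi|\,|w-\bar v|\,|w-v^*|\le C_1\big(1+\operatorname{dist}^2(w,D)\big),$$

with $C_1$ independent of $w$ and $v^*$. Together with (2.4), this proves (2.3).

If $\Omega$ is compact, then $|g^+|$ is bounded. The right-hand side of (2.3) is then at most $\eta+\Lambda_\eta|g^+(w)|$ for some $\Lambda_\eta\ge0$, and we may take $\omega(t)=t+\inf_{\eta>0}(\eta+\Lambda_\eta t)$. $\square$

Thus, for compact $\Omega$, having some modulus is equivalent to (1.8).

With a modulus we associate the nonincreasing function

$$\omega^\#(\lambda)=\sup_{t\ge0}\,[\omega(t)-\lambda t^2],\qquad\lambda>0.$$

It is finite and tends to zero as $\lambda\to\infty$. Replacing $t$ by $t/\theta$ gives

$$\omega^\#(\theta\lambda)\le\theta^{-1}\omega^\#(\lambda),\qquad0<\theta\le1. \tag{2.5}$$

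For $\omega(t)=\Lambda t^\gamma$, the quantity $\omega^\#(k^2)$ is a constant multiple of $k^{-2\gamma/(2-\gamma)}$.

## 3. EXAMPLES

**1. Divergence of the one-step prediction.** Let

$$\Omega=[-1,\infty),\qquad g(w)=w/4,\qquad\Phi(v,w)=-(1+\max\{v,0\})\,w.$$

Here $|\Phi|=1$, $|g|=1/4$, $D=[-1,0]$, and Slater's condition holds. The unique solution $v^*=0$ satisfies (1.8).

Run (1.5) from $v^0=p^0=0$ with any $0<\alpha\le1$. Put $y^n=p^n/4$ and $\bar y^n=\bar p^n/4$. Suppose that $0\le y^n\le v^n/2$. Then

$$\bar y^n=y^n+\tfrac{\alpha}{16}v^n\le\tfrac9{16}v^n,\qquad\bar u^n=v^n+\alpha(1+v^n-\bar y^n)\ge v^n,$$

$$v^{n+1}-v^n=\alpha(1+\bar u^n-\bar y^n)\ge\alpha\big(1+\tfrac7{16}\bar u^n\big),\qquad y^{n+1}-y^n=\tfrac\alpha{16}\bar u^n.$$

The inequalities $0\le y^n\le v^n/2$ therefore persist, and $v^n\ge n\alpha\to\infty$. Moreover, $g(v^n)\ge0$ and $g(\bar u^n)\ge0$ for all $n$, as the closing argument of [1] requires. Hence that argument cannot be completed for (1.5) itself. Theorem 1(a) below does apply to this example.

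**2. Regular constraints.** If $\Omega$ is compact and Slater's condition holds, moving $w$ toward a Slater point gives (2.2) with $\gamma=1$. When $\Phi$ is uniformly Lipschitz in $w$, every solution satisfying (1.8) therefore has a linear modulus.

**3. Degenerate constraints.** For $\Omega=[-1,1]$, $\Phi(v,w)=-w$, and $g(w)=w^2$, no multiplier exists, but the solution has modulus $\sqrt t$.

More generally, let $\Omega$ be compact and semialgebraic, and let $g$ be semialgebraic. The Łojasiewicz inequality [10, Corollary 2.6.7] states that continuous semialgebraic functions $f_1,f_2$ on such a set, with $f_1^{-1}(0)\subseteq f_2^{-1}(0)$, satisfy $|f_2|^N\le\mathrm{const}\cdot|f_1|$ for some integer $N\ge1$. Taking $f_1=|g^+|$ and $f_2=\operatorname{dist}(\cdot,D)$ gives (2.2) for some $\gamma$.

## 4. MULTISTEP PREDICTION OF THE MULTIPLIERS

We replace the single multiplier step by $k$ steps of accelerated dual ascent. The scheme and its estimate-function analysis are due to Nesterov [11] (see also [12]). The added dual regularization is in the spirit of [13]. What we need is the particular inequality (4.2), which has no additive error and involves no optimal multiplier.

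Fix $x,v\in\Omega$ and an integer $k\ge1$. Put

$$S_j=\frac{j(j+1)}2,\qquad\beta=2\alpha^2|g|^2,\qquad\mu=\frac\beta{S_k},\qquad\sigma_k^2=\frac{\alpha^2}{2\mu}=\frac{k(k+1)}{8|g|^2}.$$

Starting from $p^0=q^0=0$, calculate, for $j=1,\dots,k$,

$$\begin{aligned}\bar p^j&=\frac{S_{j-1}p^{j-1}+jq^{j-1}}{S_j},& z^j&=z(x,v,\bar p^j),\\ q^j&=\pi_+\Big(\frac{\alpha}{\beta+\mu S_j}\sum_{i=1}^j i\,g(z^i)\Big),\quad& p^j&=\frac{S_{j-1}p^{j-1}+jq^j}{S_j}.\end{aligned} \tag{4.1}$$

The result is the pair

$$\Pi_k(x,v)=(u,z),\qquad u=\frac1{S_k}\sum_{j=1}^kjz^j,\qquad z=z(x,v,p^k).$$

Its calculation takes $k+1$ problems of the form (1.4) and $k$ values of $g$.

**Lemma 1.** *The pair $(u,z)=\Pi_k(x,v)$ satisfies, for all $w\in\Omega$,*

$$|u-x|^2+2\alpha\Phi(v,u)+\sigma_k^2|g^+(u)|^2+|w-z|^2\le|w-x|^2+2\alpha\Phi(v,w)+2\sigma_k^2|g^+(w)|^2. \tag{4.2}$$

**Proof.** Let $\psi(w)=\frac12|w-x|^2+\alpha\Phi(v,w)$. For $q\ge0$, define

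$$\varphi(q)=\min_{w\in\Omega}\{\psi(w)+\alpha\langle q,g(w)\rangle\}-\tfrac\mu2|q|^2,\qquad l_j(q)=\psi(z^j)+\alpha\langle q,g(z^j)\rangle-\tfrac\mu2|q|^2.$$

Strong convexity in (1.4) and condition (1.3) give

$$\psi(w)+\alpha\langle q,g(w)\rangle\ge\psi(z^j)+\alpha\langle q,g(z^j)\rangle+\tfrac12|w-z^j|^2-\alpha|g|\,|q-\bar p^j|\,|w-z^j|.$$

Consequently,

$$l_j(q)-\tfrac\beta4|q-\bar p^j|^2\le\varphi(q)\le l_j(q). \tag{4.3}$$

The point $q^j$ maximizes the $\beta$-strongly concave function $H_j(q)=\sum_{i\le j}i\,l_i(q)-\frac\beta2|q|^2$ on the orthant. We claim that $H_j(q^j)\le S_j\varphi(p^j)$. For $j=0$, both sides vanish. If the claim holds for $j-1$, then

$$\begin{aligned}H_j(q^j)&\le H_{j-1}(q^{j-1})-\tfrac\beta2|q^j-q^{j-1}|^2+j\,l_j(q^j)\\&\le S_{j-1}l_j(p^{j-1})+j\,l_j(q^j)-\tfrac\beta2|q^j-q^{j-1}|^2\\&\le S_j\big[l_j(p^j)-\tfrac\beta4|p^j-\bar p^j|^2\big]\le S_j\varphi(p^j).\end{aligned}$$

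Here we used (4.3), the concavity of $l_j$, the identity $q^j-q^{j-1}=(S_j/j)(p^j-\bar p^j)$, and the bound $S_j\ge j^2/2$.

By convexity and the equality $\beta=\mu S_k$,

$$H_k(q)\ge S_k\big[\psi(u)+\alpha\langle q,g(u)\rangle-\mu|q|^2\big]\qquad\forall q\ge0.$$

Maximizing over $q\ge0$ and using the claim, we obtain

$$\psi(u)+\tfrac12\sigma_k^2|g^+(u)|^2\le\varphi(p^k).$$

On the other hand, the definition of $z$ gives

$$\varphi(p^k)+\tfrac12|w-z|^2\le\psi(w)+\alpha\langle p^k,g(w)\rangle-\tfrac\mu2|p^k|^2\le\psi(w)+\sigma_k^2|g^+(w)|^2.$$

The last two inequalities imply (4.2). $\square$

## 5. THE MULTISTEP PREDICTION METHOD

Choose $v^0\in\Omega$, positive integers $k_n$, and a step

$$0<\alpha<(\sqrt2\,|\Phi|)^{-1}. \tag{5.1}$$

The method is

$$(u^n,z^n)=\Pi_{k_n}(v^n,v^n),\qquad(\tilde u^n,v^{n+1})=\Pi_{2k_n}(v^n,u^n). \tag{5.2}$$

The second run is twice as long as the first in order to absorb the last term of (4.2). We put $c=1-\sqrt2\,\alpha|\Phi|>0$ and introduce the computable residual

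$$\rho_n=\big(|u^n-v^n|^2+\sigma_{k_n}^2|g^+(u^n)|^2\big)^{1/2}.$$

**Lemma 2.** *For every $w\in D$,*

$$|v^{n+1}-w|^2+c\rho_n^2\le|v^n-w|^2+2\alpha[\Phi(u^n,w)-\Phi(u^n,u^n)], \tag{5.3}$$

$$\Phi(u^n,u^n)-\Phi(u^n,w)\le\rho_n\big(\sqrt2\,\alpha^{-1}|w-v^n|+|\Phi|\,|w-u^n|\big). \tag{5.4}$$

**Proof.** Omit the index $n$ and put $r=|u-v|$, $s=\sigma_k|g^+(u)|$, $t=|\tilde u-z|$. Inequality (4.2) for the first run, taken at the point $u$, gives $|u-z|\le s$. Taken at $\tilde u$, it gives

$$r^2+s^2+t^2+2\alpha\Phi(v,u)\le|\tilde u-v|^2+2\alpha\Phi(v,\tilde u)+2\sigma_k^2|g^+(\tilde u)|^2.$$

For the second run and $w\in D$, it reads

$$|\tilde u-v|^2+2\alpha\Phi(u,\tilde u)+\sigma_{2k}^2|g^+(\tilde u)|^2+|w-v^{n+1}|^2\le|w-v|^2+2\alpha\Phi(u,w).$$

Add these inequalities and use $\sigma_{2k}^2\ge2\sigma_k^2$. By (1.2) and the bound $|u-\tilde u|\le s+t$,

$$\Phi(v,u)-\Phi(v,\tilde u)+\Phi(u,\tilde u)\ge\Phi(u,u)-|\Phi|\,r(s+t).$$

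Since $2r(s+t)\le\sqrt2\,(r^2+s^2+t^2)$, we arrive at (5.3).

Finally, (4.2) for the first run at $w\in D$ yields

$$2\alpha[\Phi(v,u)-\Phi(v,w)]\le|w-v|^2-|w-z|^2\le2|z-v|\,|w-v|.$$

Here $|z-v|\le r+s\le\sqrt2\rho_n$. Changing the first argument of $\Phi$ from $v$ to $u$ by (1.2) proves (5.4). $\square$

Since $|g^+(u^n)|\le\rho_n/\sigma_1$, inequality (5.4) has the following consequence:

$$\text{if }\rho_{n_i}\to0\text{ and }v^{n_i}\to v',\text{ then }v'\in\Omega^*. \tag{5.5}$$

**Theorem 1.** *Let the standing assumptions of Section 1, including (1.2) and (1.3), hold, and let $v^n$ be generated by (5.1), (5.2).*

*(a) If $D$ is bounded, every solution satisfies (1.8), and $k_n\to\infty$, then $\operatorname{dist}(v^n,\Omega^*)\to0$.*

*(b) Let $D$ be arbitrary. If some solution has a modulus $\omega$ for which*

$$\sum_{n=0}^\infty\omega^\#(k_n^2)<\infty, \tag{5.6}$$

*then $v^n$ is bounded and all its limit points are solutions. If every solution has such a modulus, possibly its own, then $v^n$ converges to a solution.*

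**Proof.** (a) Put $d_n=\operatorname{dist}(v^n,\Omega^*)$ and fix $\eta>0$. There is $\tau\in(0,\eta]$ such that

$$d_n^2\ge\eta\quad\Longrightarrow\quad c\rho_n^2\ge4\tau.$$

Otherwise, there would be indices $n_i$ with $d_{n_i}^2\ge\eta$ and $\rho_{n_i}\to0$. The points $u^{n_i}$, and hence $v^{n_i}$, would be bounded by (2.4), and (5.5) would give a contradiction.

Apply (2.3) with $\tau/(2\alpha)$ in place of $\eta$. For large $n$, the corresponding $\lambda$ satisfies $4\alpha\lambda\le c\sigma_{k_n}^2$. Take for $w$ in (5.3) a point of the closed set $\Omega^*$ nearest to $v^n$. Then

$$d_{n+1}^2\le d_n^2-\tfrac c2\rho_n^2+\tau.$$

Thus, for large $n$, the quantity $d_n^2$ decreases by at least $\tau$ whenever $d_n^2\ge\eta$, and it never increases by more than $\eta$. Therefore $\limsup d_n^2\le2\eta$. Since $\eta$ is arbitrary, (a) follows.

(b) Let $v^*$ have modulus $\omega$, and put $\lambda_n=c\sigma_{k_n}^2/(4\alpha)$. Using (2.1) and the inequality $\omega(t)\le\omega^\#(\lambda_n)+\lambda_nt^2$ in (5.3), we obtain

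$$|v^{n+1}-v^*|^2+\tfrac c2\rho_n^2\le|v^n-v^*|^2+2\alpha\,\omega^\#(\lambda_n). \tag{5.7}$$

We have $\lambda_n\ge\theta k_n^2$ for some fixed $\theta\in(0,1]$, so the last terms are summable by (2.5) and (5.6). Hence $|v^n-v^*|$ has a finite limit and $\sum\rho_n^2<\infty$. By (5.5), every limit point $v'$ is a solution.

If every solution has a modulus satisfying (5.6), the same argument applies with $v^*=v'$. Then $|v^n-v'|$ has a limit, which must be zero. $\square$

By Property 1, part (b) covers every problem satisfying (1.6) and (1.7) at its solutions, provided that $\sum k_n^{-2}<\infty$. The distance to a solution is then monotone up to the summable terms in (5.7). Geometrically growing $k_n$ satisfy (5.6) for all power moduli at once, including those arising from semialgebraic constraints in Example 3.

We now count the work. A *request* is one of two things:

- a pair $(v,p)\in\Omega\times\mathbb R^m_+$, answered by the entire function $L(v,\cdot,p)$;
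- a point $w\in\Omega$, answered by the vector $g(w)$.

The set $\Omega$ and the number $m$ are known, and all other calculations are free. One request suffices to solve (1.4) for any $x$ and $\alpha$. An iteration of (5.2) therefore takes $6k_n+2\le8k_n$ requests.

A point $u\in\Omega$ is an *$\varepsilon$-solution* if

$$|g^+(u)|\le\varepsilon,\qquad\Phi(u,u)-\Phi(u,w)\le\varepsilon\quad\forall w\in D.$$

Let $\mathcal P(\omega)$ be the class of problems, in all dimensions $d$ and $m$, for which $\Omega$ lies in the unit ball, (1.2) and (1.3) hold with $|\Phi|=|g|=1$, and at least one solution has modulus $\omega$. By Property 3, every problem with compact $\Omega$ and a solution satisfying (1.8) belongs to one of these classes after rescaling. Define

$$T_\omega(\varepsilon)=\frac1{\varepsilon^2}+\frac1{\varepsilon\,\omega^{-1}(\varepsilon^2)}. \tag{5.8}$$

Note that $T_\omega(\lambda\varepsilon)\le\lambda^{-2}T_\omega(\varepsilon)$ for $\lambda\ge1$.

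**Theorem 2.** *Let $0<\varepsilon\le1$. Put*

$$\rho=\varepsilon/8,\qquad J=\lfloor32\rho^{-2}\rfloor+1,\qquad\alpha=1/2,\qquad k_n=2^{\lfloor n/J\rfloor},$$

*and stop (5.2) as soon as $\rho_n\le\rho$. For every modulus $\omega$ and every problem in $\mathcal P(\omega)$, the process stops after at most $T_\omega(\varepsilon/400)$ requests, and $u^n$ is then an $\varepsilon$-solution. The parameters do not depend on $\omega$.*

**Proof.** Here $c>1/4$ and $\sigma_k\ge\max\{1/2,k/3\}$. If $\rho_n\le\rho$, then $|g^+(u^n)|\le2\rho$, and the right-hand side of (5.4) is at most $(4\sqrt2+2)\rho\le\varepsilon$. Thus $u^n$ is an $\varepsilon$-solution.

Let $v^*$ have modulus $\omega$, and put $k_*=\lceil3\rho/\omega^{-1}(\rho^2/8)\rceil$. If $k_n\ge k_*$ and $\rho_n>\rho$, then

$$\omega(|g^+(u^n)|)\le\omega(3\rho_n/k_n)\le\frac{\rho_n}\rho\,\omega(3\rho/k_*)\le\frac{\rho_n^2}8.$$

By (5.3), such an iteration decreases $|v^n-v^*|^2$ by more than $\rho^2/8$. Since $|v^n-v^*|^2\le4$, this cannot happen $J$ times in succession. The process therefore stops no later than in the first group of $J$ iterations with $k_n\ge k_*$.

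The distinct values of $k_n$ used up to that time have sum less than $4k_*$. The number of requests is consequently at most

$$32Jk_*\le\frac{1056}{\rho^2}+\frac{3168}{\rho\,\omega^{-1}(\rho^2/8)}\le T_\omega(\rho/50).$$

The last step uses $\omega^{-1}(\rho^2/2500)\le\frac8{2500}\,\omega^{-1}(\rho^2/8)$. $\square$

## 6. OPTIMALITY OF THE METHOD

We show that the bound (5.8) cannot be improved for any modulus. The construction has three parts. A nonlinear chain forces about $\varepsilon^{-2}$ successive stages. Linear constraints make each stage long. A third component prevents a method from stopping at a slightly inadmissible point.

Chains hidden by adaptively chosen isometries are standard [15–17]. Long linear chains were inserted between nonlinear links in lower bounds for nonconvex optimization [18–20]. The third component is related to the hardness of finding approximate fixed points [21]. We obtain it from the theorem of Benyamini and Sternfeld [22]: *in an infinite-dimensional normed space, there is a Lipschitz retraction of the closed unit ball onto the unit sphere.*

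Fix such a retraction in $\ell_2$ and extend it by the identity outside the ball. This gives a Lipschitz map $K:\ell_2\to\ell_2$ with

$$|K(y)|=1\ \text{ for }|y|\le1,\qquad K(y)=y\ \text{ for }|y|\ge1. \tag{6.1}$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\omega$ be any modulus, and let $0<\varepsilon\le1/C$. For every deterministic method that makes fewer than $T_\omega(C\varepsilon)$ requests, there is a problem in $\mathcal P(\omega)$ on which its output is not an $\varepsilon$-solution. The method may know $\omega$. The problem can be chosen to have linear $g$, a function $\Phi$ linear in $w$, and a unique solution.*

**Proof.** *1. The chain.* Let $N\ge1$ and $k\ge0$ be integers, to be specified below, and put $Q=N(k+1)$. Write the coordinates of $\zeta\in\mathbb R^Q$ as $\zeta_{ij}$, where $1\le i\le N$ and $0\le j\le k$, in lexicographic order. Let $E_l$ be the span of the first $l$ coordinate vectors, with $E_0=\{0\}$. Denote the first and last coordinates of block $i$ by $e_i=\zeta_{i0}$ and $o_i=\zeta_{ik}$. They form vectors $e,o\in\mathbb R^N$. We also put $o_0=1$.

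For $k\ge1$, let $c_0=c_k=k^{-1/2}$ and $c_j=1$ for $0<j<k$. Define a square matrix $B$ by

$$(B\zeta)_{i0}=0,\qquad(B\zeta)_{ij}=c_j\zeta_{ij}-c_{j-1}\zeta_{i,j-1},\quad1\le j\le k.$$

For $k=0$, put $B=0$; in this case $e=o$. We have $\|B\|\le2$. Summation within each block and the Cauchy inequality give

$$|e-o|\le k|B\zeta|. \tag{6.2}$$

Let $b^i$ be the vector supported in block $i$ with $e_i=o_i=1$ and with the intermediate coordinates, if any, equal to $k^{-1/2}$. Then $Bb^i=0$ and $|b^i|^2\le3$.

Denote by $\pi_I$ the projection onto an interval $I$. Define $f:\mathbb R^Q\to\mathbb R^Q$ by placing

$$f_i=\pi_{[0,1]}(o_{i-1})\,\pi_{[-1,1]}(e_i-1)$$

in position $(i,0)$ and zero in all other positions. Put $\chi(\zeta)=\min\{1,4|e-o|\}$. Both $f$ and $\chi$ have absolute Lipschitz constants, and $f_i\cdot(e_i-1)\ge0$. Moreover,

$$f(E_{l-1})\subseteq E_l,\qquad BE_{l-1}\subseteq E_l,\qquad B^\top E_{l-1}\subseteq E_l. \tag{6.3}$$

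We also have the implication

$$o_N=0,\quad\chi<1\quad\Longrightarrow\quad|f_i|\ge1/8\ \text{ for some }i. \tag{6.4}$$

Indeed, for the first $i$ with $o_i\le1/2$, we have $o_{i-1}>1/2$ and $e_i<3/4$.

*2. The problem.* Let $U,V:\mathbb R^Q\to\mathbb R^{2Q}$ and $W:\mathbb R^{2Q}\to\ell_2$ be linear isometries. Put $A=VBU^\top$ and $K_W=W^*KW$. For $(x,y)\in\mathbb R^{2Q}\times\mathbb R^{2Q}$ and $\zeta=U^\top x$, define

$$\hat F(x,y)=\Big(x-U\zeta+Uf(\zeta),\ \ y+\chi(\zeta)\,(K_W(y)-y)\Big).$$

By (6.1), $K_W(y)=y$ for $|y|\ge1$, and $|K_W(y)|\le1$ otherwise. Hence $|K_W(y)-y|\le2$ and $\langle K_W(y),y\rangle\ge-1$ everywhere. It follows that $\hat F$ has a Lipschitz constant $\ell\ge1$ independent of $N,k,U,V,W$.

The field $\hat F$ vanishes at $\hat v=(U\sum_ib^i,0)$, and

$$\langle\hat F(x,y),(x,y)-\hat v\rangle=|x-U\zeta|^2+\sum_if_i\cdot(e_i-1)+(1-\chi)|y|^2+\chi\langle K_W(y),y\rangle\ge-\chi. \tag{6.5}$$

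Now take

$$C=3600\ell,\qquad h=60\ell\varepsilon\le\frac1{60},\qquad N=\Big\lfloor\frac1{12h^2}\Big\rfloor,\qquad k=\Big\lfloor\frac h{12\,\omega^{-1}(h^2)}\Big\rfloor.$$

Then $N\ge1/(13h^2)$ and $k+1\ge(1+h/\omega^{-1}(h^2))/13$. Therefore

$$Q\ge T_\omega(h)/169\ge T_\omega(C\varepsilon). \tag{6.6}$$

Let $\Omega$ be the unit ball of $\mathbb R^{4Q}$. For $w=(x,y)$, put

$$F(v)=\frac h\ell\hat F(v/h),\qquad\Phi(v,w)=\langle F(v),w\rangle,\qquad g(w)=\tfrac13(Ax,-Ax).$$

Conditions (1.2) and (1.3) hold with unit constants, and $|g^+(w)|=|Ax|/3$. The point $v^*=h\hat v$ satisfies $g(v^*)=0$, $F(v^*)=0$, and $|v^*|\le h\sqrt{3N}\le1/2$. Thus it is a solution.

By (6.2), (6.5), and the choice of $k$,

$$\Phi(w,v^*)-\Phi(w,w)\le\frac{h^2}\ell\min\Big\{1,\frac{12k|g^+(w)|}h\Big\}\le h^2\min\Big\{1,\frac{|g^+(w)|}{\omega^{-1}(h^2)}\Big\}\le\omega(|g^+(w)|). \tag{6.7}$$

The last inequality follows from the concavity and monotonicity of $\omega$. Hence the problem belongs to $\mathcal P(\omega)$ for all choices of $U,V,W$.

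To verify uniqueness, let $w$ be a solution. Then $\langle F(w),w-v^*\rangle\le0$. At the point $w/h$, we have $B\zeta=0$, $e=o$, and $\chi=0$, so every term in (6.5) must vanish. Induction on $i$ gives $e_i=o_i=1$. Together with $B\zeta=0$ and the vanishing of the other terms, this yields $w=v^*$.

*3. Choice of the isometries.* Every request can be answered from one *elementary query*, which submits $(x,y,q)$ and receives $F(x,y)$, $Ax$, and $A^\top q$. For a request with $p=(p',p'')$, take $q=p'-p''$.

By (6.6), the method makes at most $Q-1$ requests. Add dummy queries if necessary, and submit its output $u\in\Omega$, with $q=0$, as query number $Q$.

On receiving the $l$th query $(x^l,y^l,q^l)$, choose the $l$th column of $U$ as a unit vector orthogonal to the preceding columns and to $x^1,\dots,x^l$. Choose the $l$th column of $V$ in the same way, using $q^1,\dots,q^l$. This is possible because $2l-1<2Q$. All later columns of $U$ and $V$ will also be orthogonal to $x^l$ and $q^l$, respectively. Hence $U^\top x^l$ and $V^\top q^l$ lie in $E_{l-1}$. By (6.3), the answer depends on $U$ and $V$ only through the columns already chosen.

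The isometry $W$ is defined on a growing subspace. At the $l$th query, first extend it so that its domain contains $y^l$. Then extend it so that its range contains $K(Wy^l/h)$. Each query adds at most two dimensions, so $\mathbb R^{2Q}$ is large enough. The vector $K_W(y^l/h)$ is now independent of all later extensions, and

$$|K_W(y^l/h)|=|K(Wy^l/h)|\ge1. \tag{6.8}$$

After query $Q$, extend $W$ isometrically to the whole space. We have obtained a single problem that is consistent with all the answers.

*4. The error of the output.* At the point $u/h$, we have $\zeta\in E_{Q-1}$, and hence $o_N=0$. There is a unit vector $a\in\ker A\times\mathbb R^{2Q}$ such that

$$\langle\hat F(u/h),a\rangle\ge1/14.$$

Indeed, if $\chi=1$, take $a$ in the direction of $(0,K_W(y^Q/h))$ and use (6.8). If $\chi<1$, take $a=\pm(Ub^i/|b^i|,0)$ with $i$ from (6.4), and use $8\sqrt3<14$.

The point $w=v^*-a/2$ belongs to $D$. By the first inequality in (6.7),

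$$\Phi(u,u)-\Phi(u,w)=\langle F(u),u-v^*\rangle+\tfrac12\langle F(u),a\rangle\ge\frac h\ell\Big(\frac1{28}-h\Big)>\frac h{60\ell}=\varepsilon.$$

Thus $u$ is not an $\varepsilon$-solution. $\square$

For $\varepsilon\le1/C$, the least number of requests that guarantees a deterministic method an $\varepsilon$-solution on $\mathcal P(\omega)$ therefore lies between $T_\omega(C\varepsilon)$ and $T_\omega(\varepsilon/400)$. For $\omega(t)=\Lambda t^\gamma$, its order is

$$\varepsilon^{-2}+\Lambda^{1/\gamma}\varepsilon^{-1-2/\gamma},$$

with constants depending only on $\gamma$. When $\gamma=1$, the same order persists for well-conditioned constraints.

**Corollary.** *Consider the problems for which $\Omega$ lies in the unit ball, $|\Phi|=|g|=1$, the functions $\Phi(v,\cdot)$ are $2$-Lipschitz, all solutions satisfy (1.8), Slater's condition holds, and $\operatorname{dist}(w,D)\le2|g^+(w)|$ on $\Omega$. The optimal worst-case number of requests of a deterministic method on this class, over all dimensions, has order $\varepsilon^{-3}$ as $\varepsilon\to0$.*

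**Proof.** Property 2 gives the modulus $8t$, so the upper bound follows from Theorem 2.

For the lower bound, take the problems of Theorem 3 with $\omega(t)=t/2$ and add a variable $\xi\in\mathbb R^m$. On the unit ball of pairs $(w,\xi)$, put

$$\Phi_1((v,\xi'),(w,\xi))=\Phi(v,w)+|\xi|,\qquad g_1(w,\xi)=\tfrac12(g(w)-\xi).$$

Conditions (1.2) and (1.3) hold with unit constants. Since $|F|\le3/2$ on the unit ball, $\Phi_1$ is $2$-Lipschitz in its second argument. A Slater point is obtained from $w=0$ and a small positive $\xi$.

Replacing $\xi$ by $\xi+2g_1^+(w,\xi)$ moves a point into the cone $\{g_1\le0\}$. Projection onto the unit ball is nonexpansive and preserves this cone. This proves the required error bound.

Let $D_1$ be the new admissible set. Since $F(v^*)=0$, the point $(v^*,0)$ is a solution. On $D_1$ we have $|g^+(w)|\le|\xi|$, so (6.7) gives

$$\Phi(w,v^*)-\Phi(w,w)-|\xi|\le-|\xi|/2.$$

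Hence $(v^*,0)$ satisfies (1.8), and every solution has $\xi=0$. Since $D\times\{0\}\subseteq D_1$, the first component of any solution solves the old problem. The solution is therefore unique.

Each request to the new problem can be answered by one request to the old one. If $(u,\xi)$ is an $\varepsilon$-solution of the new problem, then $\Phi(u,u)-\Phi(u,w)\le\varepsilon$ for all $w\in D$. The proof of Theorem 3 shows that fewer than $T_\omega(C\varepsilon)$ requests cannot guarantee this inequality, and here $T_\omega(C\varepsilon)\ge\frac12(C\varepsilon)^{-3}$. $\square$

For comparison, suppose that a normalized problem satisfies (1.6) and (1.7) with $|p^*|\le1$, and run (1.5) from $p^0=0$. Summing inequality (6.16) of [1] shows that the multipliers stay bounded and that, at one of the first $n$ iterations, all increments are $O(n^{-1/2})$. By (6.2)–(6.4) of [1], the corresponding predicted point is an $O(n^{-1/2})$-solution. Our construction with $k=0$ satisfies (1.6) and (1.7) with $p^*=0$, so the resulting order $\varepsilon^{-2}$ is optimal. On Antipin's class, process (1.5) thus has a better guarantee than Theorem 2 provides. By the corollary, the additional factor $\varepsilon^{-1}$ is unavoidable once (1.6) is replaced by (1.8).

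The lower bounds have a definite scope. They concern deterministic methods, use dimensions that grow as $\varepsilon\to0$, and do not treat the full Jacobian of $g$ or a projection onto $D$ as a single request. For $\gamma<1$, optimality is proved for the class defined by (2.1). We do not claim it for the smaller class defined by the error bound (2.2) with fixed constants.
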